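\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{The Exact Worst-Case Rate of a Distributed Algorithm for the Sylvester Equation with Nuclear Norm Regularization}
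\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Zeng and Hong gave a convergent distributed continuous-time algorithm for the regularized Sylvester equation $AX+XB=C$, $X\in\R^{m\times r}$. This paper determines its worst-case rate for the nuclear norm penalty, on every connected undirected network with at least two agents, when $p=\min\{m,r\}\ge2$. Every trajectory converges as $O(t^{-\gamma})$ with $\gamma=1/(2^{\lfloor p/2\rfloor+1}-2)$, and for suitable data an open set of initial states attains this order. The main step shows that the Sylvester structure limits the singularity degree of the optimal set to $\lfloor p/2\rfloor$, compared with $p-1$ for general linear matrix inequalities. We also find the exact exponent for each symmetric pair $(A,-B)$ with at least six common eigenvalues, all simple, and for each pair without common eigenvalues. In the last case the exponent is $1/2$, although the objective is strongly convex.
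\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} the data of a matrix equation are spread over a network, the agents can solve it by running a dynamical system in which only neighbors interact. Such flows are available for $Ax=b$ \cite{shi}, for $AXB=F$ \cite{zeng} and for the Sylvester equation \cite{dzh,dhas}; see \cite{wangshi} for a recent account. Many of them are linear and time-invariant, so their convergence is automatically exponential.

Regularization destroys linearity. Deng, Zeng and Hong \cite{dzh} designed three algorithms for $AX+XB=C$, with $A$ divided by rows and $B,C$ by columns. The first two compute least squares and exact solutions at an exponential rate. The third uses derivative feedback to handle a convex penalty, and the nuclear norm is one of the penalties proposed there. The introduction of \cite{dzh} mentions exponential convergence for this case too, but Theorem~3 of that paper asserts convergence without a rate. Exponential rates have since been proved for related primal-dual flows with polyhedral penalties, while the nuclear norm requires an additional complementarity condition \cite{opj}.

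The need for such a condition is known from centralized optimization. Zhou and So \cite{zhouso} showed that the Lipschitz error bound for nuclear norm regularization can fail without it; see also \cite{ylp}. The general substitute is Sturm's H\"older bound \cite{sturm}. Its exponent is $2^{-d}$, where the singularity degree $d$ counts steps of facial reduction \cite{bw} and can equal $p-1$ for a linear matrix inequality of size $p$. Sturm's bound gives alternating projections a rate with exponent
\begin{equation}\label{gamma}
\gamma_d=\frac1{2^{d+1}-2}
\end{equation}
\cite{dlw}, which was shown to be tight for $d=2$, $p=3$ in \cite{osw}. Singularity degrees have also been studied for structured problems such as semidefinite completion \cite{tanigawa} and relaxations of binary programs \cite{hu}. These results do not say which degrees a Sylvester operator can produce, and they do not cover a distributed flow with derivative feedback.

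Our aim is to determine how far Theorem~3 of \cite{dzh} can be improved for the nuclear norm. Let $X\in\R^{m\times r}$ and $p=\min\{m,r\}\ge2$, and let the network be undirected and connected. The contributions are the following.
\begin{itemize}
\item For arbitrary $A,B,C$, facial reduction needs at most $\lfloor p/2\rfloor$ steps, and the algorithm converges as $O(t^{-\gamma_{\lfloor p/2\rfloor}})$. For $p\ge4$ we construct data with a unique minimizer for which every agent's error has exactly this order, from an open set of initial states.
\item If $A,B$ are symmetric and $A,-B$ have $k\ge6$ common eigenvalues, all simple, then the exact worst-case exponent over $C$ is $\gamma_{\lfloor(k+2)/4\rfloor}$.
\item If $A,-B$ have no common eigenvalue and there are at least two agents, then the exact worst-case exponent of the full state is $1/2$. This also shows that the general bound is sharp for $p=2,3$.
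\end{itemize}

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:form} describes the algorithm and its equilibria. Section~\ref{sec:general} treats general coefficients, and Section~\ref{sec:special} treats the two special cases. Sections~\ref{sec:disc} and \ref{sec:concl} contain a discussion and conclusions.

\section{Preliminaries}\label{sec:pre}

Matrices and tuples of matrices carry the Frobenius inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. The spectral norm is $\|\cdot\|_2$, and $g(X)=\|X\|_*$ is the nuclear norm. The mean of a tuple $h=(h_1,\dots,h_n)$ is $\bar h$. A symmetric matrix $S$ is identified with the form $S(u,v)=u^TSv$.

We write $a\lesssim b$ or $a=O(b)$ for an inequality up to a constant, and $a\asymp b$ for a two-sided one. Constants may depend on the data, the network and a bounded set containing the matrices considered. Rates in $t$ refer to $t\to\infty$.

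For $\|h\|_2\le1$ put $\gap(X,h)=\|X\|_*-\ip hX\ge0$. The subdifferential $\partial g(X)$ consists of those $h$ with $\|h\|_2\le1$ and $\gap(X,h)=0$. Hence
\begin{equation}\label{mono}
\gap(X,h')\le\ip{X-X'}{h-h'}\qquad\text{if }h\in\partial g(X),\ h'\in\partial g(X').
\end{equation}
Along an absolutely continuous curve, for almost every $t$, we have $\frac d{dt}g(X)=\ip h{\dot X}$ for all $h\in\partial g(X)$. We also use a standard recursion.

\begin{lemma}\label{lem:rec}
Let $q>1$ and $c>0$. If $v_j\ge0$ and $v_{j+1}^q\le c(v_j-v_{j+1})$ for all $j\ge0$, then $v_j=O(j^{-1/(q-1)})$.
\end{lemma}
\begin{IEEEproof}
The sequence is nonincreasing, and we may assume it is positive. If $v_j\ge2v_{j+1}$, then $v_{j+1}^{1-q}-v_j^{1-q}\ge(2^{q-1}-1)v_0^{1-q}$. Otherwise this difference is at least $(q-1)(v_j-v_{j+1})/v_j^q\ge(q-1)/(2^qc)$. Now sum over $j$.
\end{IEEEproof}

\section{Problem Formulation}\label{sec:form}

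Let $A\in\R^{m\times m}$, $B\in\R^{r\times r}$, $C\in\R^{m\times r}$ and $\cA X=AX+XB$. The adjoint is $\cA^TR=A^TR+RB^T$. Agent $i\in\{1,\dots,n\}$ holds a row block $A_i$ of $A$ and column blocks $B_i,C_i$ of $B,C$. The partition is arbitrary.

For an $m\times r$ matrix, $\row_i$ and $\col_i$ extract the blocks of agent $i$. Their adjoints $[\cdot]_{\mathcal R}$ and $[\cdot]_{\mathcal C}$ pad a block with zeros. The weighted graph Laplacian $L$ acts on $n$-tuples of matrices, and $L^\dagger$ is its pseudoinverse.

\begin{assumption}\label{ass}
The graph is undirected and connected, the penalty is $g=\|\cdot\|_*$, and $\alpha>0$.
\end{assumption}

This assumption is in force throughout. With $\bX=(X_1,\dots,X_n)$, Algorithm~3 of \cite{dzh} is
\begin{equation}\label{flow}
\left\{\begin{aligned}
\dot X_i&=-(X_iB_i-C_i+Z_i)B_i^T-A_i^T(A_iX_i-Y_i+\Upsilon_i)-(L\Lambda+L\bX)_i-\alpha h_i,\\
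\dot Y_i&=\Upsilon_i-\row_i(\Theta_i)+A_i(X_i-\dot X_i)-Y_i,\\
\dot Z_i&=-(X_i-\dot X_i)B_i+C_i-Z_i+\col_i(\Theta_i),\\
\dot W&=L\Theta,\qquad \dot\Lambda=L(\bX+\dot\bX),\qquad \dot\Upsilon_i=A_i(X_i+\dot X_i)-Y_i,\\
\dot\Theta_i&=[Y_i]_{\mathcal R}-[Z_i]_{\mathcal C}-(LW+L\Theta)_i,
\end{aligned}\right.
\end{equation}
where $h_i(t)\in\partial g(X_i(t))$. A trajectory is a locally absolutely continuous $P=(\bX,Y,Z,W,\Lambda,\Upsilon,\Theta)$ satisfying \eqref{flow} almost everywhere. Substituting the first line into the others gives an upper semicontinuous inclusion with nonempty compact convex values and linear growth, so trajectories exist for all $t\ge0$. The means $\bar W,\bar\Lambda$ are conserved and do not affect the dynamics, and we set them to zero.

Each agent pays $\alpha g(X_i)$, so the problem being solved is
\begin{equation}\label{prob}
\min_X\ F(X)=\tfrac12\|\cA X-C\|^2+\beta\|X\|_*,\qquad\beta=n\alpha .
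\end{equation}
Its solution set $\cX$ is nonempty and compact. We recall its standard description \cite{zhouso}. All minimizers have the same residual $R^*=\cA X-C$, and $H^*=-\cA^TR^*/\beta$ satisfies $\|H^*\|_2\le1$. Let the orthonormal columns of $U_1\in\R^{m\times\ell}$ and $U_2\in\R^{r\times\ell}$ be a full set of paired singular vectors of $H^*$ for the singular value $1$, where $0\le\ell\le p$. Then
\begin{equation}\label{face}
\begin{gathered}
\cK:=\{X:\gap(X,H^*)=0\}=\{U_1SU_2^T:S\succeq0\},\\
\cX=\{X\in\cK:\cA X-C=R^*\}.
\end{gathered}
\end{equation}
Put $\cH=\{h:\|h_i\|_2\le1\text{ for all }i,\ \bar h=H^*\}$. If $X\in\cK$ and $h\in\cH$, then the nonnegative numbers $\gap(X,h_i)$ have mean zero, so every $h_i$ belongs to $\partial g(X)$.

\begin{definition}
A triple $z=(X,h,R)$ is \emph{admissible} if $h_i\in\partial g(X)$ for all $i$ and $\cA^TR+\beta\bar h=0$. Its right-hand side is $C(z)=\cA X-R$. The linear map $\Pi$ sends any triple to the state
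\begin{gather*}
X_i=X,\quad Y=Z=AX,\quad\Upsilon=\Theta_i=R,\quad W=L^\dagger\big([Y_i]_{\mathcal R}-[Z_i]_{\mathcal C}\big)_i,\\
\Lambda=-L^\dagger\big(\col_i(R)B_i^T+A_i^T\row_i(R)+\alpha h_i\big)_i .
\end{gather*}
\end{definition}

\begin{lemma}\label{lem:eq}
The equilibria of \eqref{flow} with $C$ replaced by $C'$ are the states $\Pi z$ with $z$ admissible and $C(z)=C'$. For $C'=C$, these triples form the compact set $\cZ=\cX\times\cH\times\{R^*\}$.
\end{lemma}
\begin{IEEEproof}
At an equilibrium, the equations for $\Lambda$ and $W$ give $X_i=X$ and $\Theta_i=R$ for some $X,R$. The equation for $\Upsilon$ and the sum of those for $\Theta_i$ give $Y=Z=AX$. The equations for $Z$ and $Y$ give $R=\cA X-C'=\Upsilon$. Summing the first line gives $\cA^TR+\beta\bar h=0$, and the remaining conditions determine $W$ and $\Lambda$. The converse follows by substitution. For $C'=C$, the inclusion $\bar h\in\partial g(X)$ is the optimality condition of \eqref{prob}.
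\end{IEEEproof}

\section{The Case of General Coefficients}\label{sec:general}

\subsection{Convergence Rate}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass}, let $p=\min\{m,r\}\ge2$ and $\gamma=\gamma_{\lfloor p/2\rfloor}$.
\begin{enumerate}
\item[(i)] For all $A,B,C$, every trajectory of \eqref{flow} converges to an equilibrium $P_\infty$, and $\|P(t)-P_\infty\|=O(t^{-\gamma})$.
\item[(ii)] If $p\ge4$, there are diagonalizable integer matrices $A,B$ and a real matrix $C$, depending only on $m,r,\beta$, with the following properties. Problem \eqref{prob} has a unique minimizer $X^*$, and all trajectories starting in some nonempty open set satisfy $\|X_i(t)-X^*\|\asymp t^{-\gamma}$ for every $i$.
\end{enumerate}
\end{theorem}

The proof is completed in Subsection~\ref{sub:proof}. We first study the optimal set and then the trajectories.

\subsection{Facial Reduction for the Sylvester Operator}

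Let
\begin{equation}\label{S}
\cS=\{S=S^T\in\R^{\ell\times\ell}:\cA(U_1SU_2^T)=0\}.
\end{equation}
Since $H^*\perp\ker\cA$, every $S\in\cS$ has $\tr S=\ip{H^*}{U_1SU_2^T}=0$. In particular, $\cS$ contains no nonzero semidefinite matrix.

Choose $U_1S_0U_2^T\in\cX$ of maximal rank, and put $N=\ker S_0$ and $\cS_0=\cS$. As long as $\cS_{j-1}N\ne\{0\}$, choose $\Gamma_j\succeq0$ of maximal rank subject to $\mathrm{Im}\,\Gamma_j\subseteq N$ and $\Gamma_j\perp\cS_{j-1}$, and set
\[
N_j=\mathrm{Im}\,\Gamma_j,\qquad\cS_j=\{S\in\cS_{j-1}:SN_j=0\}.
\]
The sum of two candidates for $\Gamma_j$ is a candidate, so $N_j$ contains the image of each candidate. In particular $N_1\subseteq N_2\subseteq\cdots$. This is facial reduction \cite{bw,sturm}. We call the first index $d$ with $\cS_dN=\{0\}$ the \emph{singularity degree} of \eqref{prob}.

\begin{lemma}\label{lem:link}
The inclusions $\cS_0\supset\cS_1\supset\cdots$ are strict, so $d$ is finite. For $1\le j<d$ there is $\varphi_j\in\cS_{j-1}$ with
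\begin{equation}\label{link}
\varphi_j(N_j,N_{j+1})=0,\qquad\ip{\varphi_j}{\Gamma_{j+1}}\ne0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $N'\subsetneq N$ be the subspace annihilated by all of $\cS_{j-1}$, and let $N''$ be its orthogonal complement in $N$. If some $S\in\cS_{j-1}$ were positive definite on $N''$, then $S_0+\theta S$ would be positive semidefinite of larger rank for small $\theta>0$. By separation, some nonzero candidate for $\Gamma_j$ therefore has image in $N''$. Hence $\cS_j\ne\cS_{j-1}$.

Suppose that $\varphi_j$ does not exist. By linear duality, there is a linear combination $E$ of matrices $wu^T+uw^T$, with $w\in N_j$ and $u\in N_{j+1}$, such that $\Gamma_{j+1}-E\perp\cS_{j-1}$. The quadratic form of $E$ vanishes on $N_{j+1}\cap N_j^\perp$. For large $\theta$, the matrix $\Gamma_{j+1}-E+\theta\Gamma_j$ is thus positive semidefinite with image $N_{j+1}$, and it is a candidate for $\Gamma_j$. This gives $N_{j+1}=N_j$, contradicting $\cS_{j+1}\ne\cS_j$.
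\end{IEEEproof}

The next lemma is where the Sylvester structure enters. We enlarge the spaces $N_j$ to invariant subspaces and show that each step uses two dimensions on average.

\begin{lemma}\label{lem:half}
For all $A,B,C$, the singularity degree satisfies $2d\le\ell\le p$.
\end{lemma}
\begin{IEEEproof}
Put $M_1=U_1^TA^TU_1$ and $M_2=-U_2^TBU_2$. By a \emph{module} we mean a subspace of $\R^\ell$ invariant under both matrices, or a quotient of two such subspaces. A bilinear pairing $\omega$ of modules is \emph{invariant} if
\[
\omega(M_1u,v)=\omega(u,M_2v),\qquad\omega(M_2u,v)=\omega(u,M_1v).
\]
The annihilator of a submodule under such a pairing is a submodule. A one-dimensional module is \emph{neutral} if $M_1=M_2$ on it, or equivalently if it carries a nonzero invariant form.

Complete $U_1,U_2$ to orthogonal matrices by blocks $U_1',U_2'$. In these bases, the equation in \eqref{S} becomes
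\[
M_1^TS=SM_2,\qquad SU_1^TA^TU_1'=0,\qquad SU_2^TBU_2'=0 .
\]
Let $K_0$ be the submodule generated by the columns of $U_1^TA^TU_1'$ and $U_2^TBU_2'$, and let $K_j$ be generated by $K_0$ and $N_j$. Then $\cS_j$ consists of \emph{all} invariant symmetric forms on $\R^\ell$ whose kernel contains $K_j$. Put $T_j=K_j/K_{j-1}$ and $s_j=\dim T_j$. Lemma~\ref{lem:link} gives $s_j\ge1$. The image $\bar N_j$ of $N_j$ in $T_j$ generates $T_j$.

Write $\Gamma_j=\sum uu^T$ with vectors $u\in N_j$. For a form $G$ on $T_j$, put $\ip G{\Gamma_j}=\sum G(\bar u,\bar u)$. Call step $j$ \emph{marked} if $T_j$ has a neutral submodule or quotient, or if it carries an invariant symmetric form $G$ with $\ip G{\Gamma_j}\ne0$. We prove three facts.

\emph{a) If $s_j=1$, then step $j$ is not marked.} Otherwise $T_j$ is neutral, say with eigenvalue $\lambda$. Take $u\in K_j\setminus K_{j-1}$ and $S\in\cS_{j-1}\setminus\cS_j$. Then $b=Su$ is nonzero, is orthogonal to $K_0$, and satisfies $M_1^Tb=M_2^Tb=\lambda b$. Hence $bb^T\in\cS$, which is impossible.

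\emph{b) If $d\ge1$ and $K_d=\R^\ell$, then $s_d\ge2$, and step $d$ is not marked when $s_d=2$.} Here the invariant symmetric forms on $T_d$ are exactly the elements of $\cS_{d-1}\ne\{0\}$. They are orthogonal to $\Gamma_d$, and the nonzero ones are indefinite. So $s_d\ge2$, and $T_d$ has no neutral quotient. If $s_d=2$, a nonzero form is nondegenerate, and pairing with a neutral submodule would produce a neutral quotient.

\emph{c) Let $j<d$ and $s_{j+1}\le2$. If $s_j=1$, or if $s_j=2$ and step $j$ is marked, then step $j+1$ is marked.} Regard $\varphi=\varphi_j$ from \eqref{link} as a form on $K_{j+1}/K_{j-1}$.

Suppose first that $\varphi$ does not vanish on $T_j\times T_j$. Since $\varphi(\bar N_j,\bar N_j)=0$, we have $s_j=2$ and $\bar N_j=\R w$. The restriction of $\varphi$ to $T_j$ cannot have rank one, since its kernel would then be a proper submodule containing the generator $w$. So it is nondegenerate, and there is a $\varphi$-orthogonal decomposition into submodules
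\[
K_{j+1}/K_{j-1}=T_j\oplus T',\qquad T'\cong T_{j+1}.
\]
The $T_j$-component of any $u\in N_{j+1}$ is $\varphi$-orthogonal to the isotropic vector $w$. It is therefore a multiple of $w$ and contributes nothing to $\varphi(u,u)$. By \eqref{link}, the restriction of $\varphi$ to $T'$ marks step $j+1$.

Suppose now that $\varphi$ vanishes on $T_j\times T_j$. It then induces an invariant pairing $\omega$ of $T_j$ with $T_{j+1}$, and $\omega(\bar N_j,\bar N_{j+1})=0$. If $\omega=0$, then $\varphi$ descends to $T_{j+1}$ and marks step $j+1$. If $\omega$ had rank one, then $\bar N_j$ would lie in its left kernel or $\bar N_{j+1}$ in its right kernel. This is impossible, because both kernels would be proper submodules.

It remains to consider rank two. Then $s_j=s_{j+1}=2$, step $j$ is marked, and $\bar N_j=\R w$ and $\bar N_{j+1}=\R u$ are lines. The perfect pairing $\omega$ turns a neutral submodule or quotient of $T_j$ into a neutral quotient or submodule of $T_{j+1}$. If $T_j$ has neither, it carries an invariant symmetric form $G$ with $G(w,w)\ne0$. This form is nondegenerate, since rank one would give a neutral quotient. Thus $\omega(\cdot,v)=G(\cdot,\iota v)$ defines a module isomorphism $\iota:T_{j+1}\to T_j$. The nonzero vector $\iota u$ is $G$-orthogonal to the nonisotropic vector $w$ in a nondegenerate plane, so $G(\iota u,\iota u)\ne0$. Hence $G(\iota\cdot,\iota\cdot)$ marks step $j+1$, and c) is proved.

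Now let $s_j=1$. By a) and c), the first later step of size different from two, if there is one, has size at least three. If there is none, b) and c) give $K_d\ne\R^\ell$. Each step of size one is thus compensated by its own larger step or, at most once, by a dimension outside $K_d$. Therefore $\ell\ge\sum_js_j+(\ell-\dim K_d)\ge2d$.
\end{IEEEproof}

\begin{definition}
A pair $(X,h)$ is an \emph{$\varepsilon$-solution} if $\cA X-C=R^*$, $\|h_i\|_2\le1$ for all $i$, $\dist(X,\cK)\le\varepsilon$ and $\|\bar h-H^*\|\le\varepsilon$.
\end{definition}

\begin{lemma}\label{lem:eb}
On bounded sets, $\varepsilon$-solutions satisfy $\dist(X,\cX)\lesssim\varepsilon^{1/2^d}$ and $\dist(h,\cH)\lesssim\varepsilon^{1/2}$.
\end{lemma}
\begin{IEEEproof}
We may assume $\varepsilon\le1$. The first bound is Sturm's argument \cite{sturm}. The matrix $X-U_1S_0U_2^T$ lies in $\ker\cA$ and within $\varepsilon$ of the subspace $\{U_1SU_2^T:S=S^T\}$. It is therefore within $O(\varepsilon)$ of their intersection. So there are $S\in\cS$ and $\varepsilon_0\lesssim\varepsilon$ with
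\begin{equation}\label{reduce}
\|X-U_1(S_0+S)U_2^T\|\lesssim\varepsilon,\qquad S_0+S\succeq-\varepsilon_0I .
\end{equation}
Suppose that $S\in\cS_{j-1}$ and $S'=S_0+S+\varepsilon_{j-1}I\succeq0$. Then $\ip{S'}{\Gamma_j}=\varepsilon_{j-1}\tr\Gamma_j$. For unit $u\in N_j$ this gives $\|S'u\|^2\le\|S'\|_2\,u^TS'u\lesssim\varepsilon_{j-1}$. Hence $S$ is within $O(\sqrt{\varepsilon_{j-1}})$ of $\cS_j$. We replace it by its projection onto $\cS_j$ and continue with $\varepsilon_j\lesssim\sqrt{\varepsilon_{j-1}}$. After $d$ steps $SN=0$. Since $S_0$ is positive definite on $N^\perp$, we have $S_0+(1-\theta)S\succeq0$ for some $\theta\in[0,1]$ with $\theta\lesssim\varepsilon_d$. This gives the required point of $\cX$.

For the second bound, use singular vector coordinates, so that $H^*=I_\ell\oplus\Sigma$ with $\|\Sigma\|_2<1$. The first $\ell$ diagonal entries of each $h_i$ are at least $1-n\varepsilon$, and all rows and columns have norm at most one. Hence $h_i=(I_\ell\oplus h_i')+O(\sqrt\varepsilon)$, where $h_i'$ is the trailing block. With $\theta=\min\{1,\varepsilon/(1-\|\Sigma\|_2)\}$, the matrices
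\[
I_\ell\oplus\big(\theta\Sigma+(1-\theta)(h_i'+\Sigma-\bar h')\big)
\]
form an element of $\cH$ within $O(\sqrt\varepsilon)$ of $h$.
\end{IEEEproof}

The agents use different subgradients. The next lemma combines their gaps without losing another square root.

\begin{lemma}\label{lem:cone}
Let $h\in\cH$, $\|X_i-X\|\le\varepsilon$ and $\gap(X_i,h_i)\le\varepsilon^2$ for all $i$. On bounded sets, $\dist(X,\cK)\lesssim\varepsilon$, uniformly in $h$.
\end{lemma}
\begin{IEEEproof}
Consider the positive semidefinite matrices
\[
\Omega(h_i)=\begin{bmatrix}I&-h_i\\-h_i^T&I\end{bmatrix},\qquad
\Xi(X)=\begin{bmatrix}(XX^T)^{1/2}&X\\X^T&(X^TX)^{1/2}\end{bmatrix}.
\]
The map $\Xi$ is Lipschitz, being twice the projection of $\left[\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right]$ onto the positive semidefinite cone. We have $\tr(\Omega(h_i)\Xi(X_i))=2\gap(X_i,h_i)$ and $\|\Omega\Xi\|^2\le\|\Omega\|_2\|\Xi\|_2\tr(\Omega\Xi)$. Thus $\|\Omega(h_i)\Xi(X)\|\lesssim\varepsilon$, and averaging gives $\|\Omega(H^*)\Xi(X)\|\lesssim\varepsilon$. So $\Xi(X)$ is within $O(\varepsilon)$ of its compression to $\ker\Omega(H^*)=\{(U_1w,U_2w):w\in\R^\ell\}$. The upper right block of this compression belongs to $\cK$.
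\end{IEEEproof}

\subsection{Estimates Along Trajectories}

Fix an admissible triple $z=(\tilde X,\tilde h,\tilde R)$. Write $\psi=P-\Pi z=(x,\xi)$, where $x_i=X_i-\tilde X$ and $\xi$ has components $\xi^Y,\xi^Z,\dots,\xi^\Theta$. Define
\begin{align*}
(Qx)_i&=x_iB_iB_i^T+A_i^TA_ix_i+(Lx)_i,\\
(\Phi\xi)_i&=\xi_i^ZB_i^T+A_i^T(\xi_i^\Upsilon-\xi_i^Y)+(L\xi^\Lambda)_i,\\
V_z(P)&=\tfrac12\|\psi\|^2+\tfrac12\ip x{Qx}+\alpha\sum\nolimits_i\gap(X_i,\tilde h_i).
\end{align*}
For $z\in\cZ$, this is the Lyapunov function of \cite{dzh}. We also use it when $C(z)\ne C$. By \eqref{mono}, for any $h_i\in\partial g(X_i)$,
\begin{equation}\label{sandwich}
\tfrac12\|P-\Pi z\|^2\le V_z(P)\lesssim\|P-\Pi z\|^2+\|h-\tilde h\|^2 .
\end{equation}

Let $-\cM$ be the linear vector field obtained by deleting $C$, $h$ and $\dot\bX$ from the right side of \eqref{flow}. Its $x$-component is $-Qx-\Phi\xi$, and the deleted derivative terms are $\Phi^T\dot x$. The couplings with the multipliers are skew-symmetric, so
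\begin{equation}\label{Psi}
\Psi(\psi):=\ip\psi{\cM\psi}=\sum_i\big(\|x_iB_i+\xi_i^Z\|^2+\|A_ix_i-\xi_i^Y\|^2\big)+\ip x{Lx}+\ip{\xi^\Theta}{L\xi^\Theta}.
\end{equation}
Let $D_i$ be the column blocks of $C-C(z)$. Subtracting the equilibrium equations of $\Pi z$ gives
\[
\dot x_i=-(Qx+\Phi\xi)_i-\alpha(h_i-\tilde h_i)+D_iB_i^T,
\]
while $\dot\xi$ equals $-(\cM\psi)_\xi+\Phi^T\dot x$ with $D_i$ added to the $Z_i$-component. The terms of $\dot V_z$ containing $\dot x$ are $\ip{\Phi\xi+Qx+\alpha(h-\tilde h)}{\dot x}$. Therefore, almost everywhere,
\begin{equation}\label{dV}
\dot V_z=-\Psi(\psi)-\|\dot x\|^2-\alpha\ip x{h-\tilde h}+\sum_i\ip{D_i}{x_iB_i+\xi_i^Z+\dot x_iB_i}.
\end{equation}
Using \eqref{mono} and completing squares, we obtain
\begin{equation}\label{drift}
\dot V_z\le\kappa_0\|C-C(z)\|^2,\qquad\kappa_0=(1+\|B\|_2^2)/4 .
\end{equation}
In particular, $V_z$ is nonincreasing for $z\in\cZ$, and trajectories are bounded.

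\begin{lemma}\label{lem:obs}
Let $z^*\in\cZ$ and $\eta=\big(V_{z^*}(P(t))-V_{z^*}(P(t+1))\big)^{1/2}$. There are $s\in[t,t+1]$ and an $O(\eta)$-solution $(X,h)$ such that $h_i\in\partial g(X_i(s))$ for all $i$ and
\[
\|P(s)-\Pi(X,h,R^*)\|\lesssim\eta .
\]
The constants are uniform over $t$, $z^*$ and trajectories in a fixed bounded set.
\end{lemma}
\begin{IEEEproof}
Write $z^*=(X^*,h^*,R^*)$. The deviation $\psi$ solves the linear system
\[
\dot x=u,\qquad\dot\xi=-(\cM\psi)_\xi+\Phi^Tu,
\]
and \eqref{dV} gives $\int_t^{t+1}(\Psi(\psi)+\|u\|^2)\le\eta^2$.

Consider a solution with $u=0$ and $\Psi\equiv0$ on an interval. By \eqref{Psi}, all $x_i$ equal a constant $\Delta$, we have $\xi^Y=A\Delta$ and $\xi^Z=-\Delta B$, and the $\xi_i^\Theta$ agree. The equation for $Z$ gives $\xi^\Theta=0$, and that for $Y$ then gives $\xi^\Upsilon=0$. The equation for $\Theta$ gives $\cA\Delta=0$ and determines $\xi^W$. So the solution lies in the subspace $\cU$ of states that agree, except in the $\Lambda$-component, with some $\Pi(\Delta,0,0)$, $\Delta\in\ker\cA$. Conversely, every point of $\cU$ is stationary for $u=0$ and has $\Psi=0$.

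For $u=0$, the quantity $(\int_t^{t+1}\Psi)^{1/2}$ is thus a seminorm of the initial state with kernel $\cU$, and it is equivalent to the distance from $\cU$. By variation of constants, the actual solution stays within $O(\eta)$ of the zero-input solution on $[t,t+1]$. Hence $\dist(\psi(s),\cU)\lesssim\eta$ on this interval.

Choose $s$ at which \eqref{flow} and \eqref{dV} hold and $-\dot V_{z^*}\le\eta^2$. Take $h=h(s)$ and $X=X^*+\Delta$, with $\Delta$ given by the point of $\cU$ nearest to $\psi(s)$. Since $\|\dot x(s)\|\le\eta$, the equation for $x$ gives
\[
L\xi^\Lambda(s)+\alpha(h-h^*)=O(\eta).
\]
Taking means shows $\|\bar h-H^*\|\lesssim\eta$, and applying $L^\dagger$ gives the remaining component of the stated bound on $P(s)$. Finally, \eqref{mono} and \eqref{dV} give $\alpha\sum_i\gap(X_i(s),h_i^*)\le\eta^2$. Lemma~\ref{lem:cone} yields $\dist(X,\cK)\lesssim\eta$.
\end{IEEEproof}

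\begin{lemma}\label{lem:upper}
If the singularity degree is at most $d$, where $d\ge1$, then every trajectory converges to an equilibrium $P_\infty$, and $\|P(t)-P_\infty\|=O(t^{-\gamma_d})$.
\end{lemma}
\begin{IEEEproof}
Put $q=2^d$ and $v(t)=\min_{z\in\cZ}V_z(P(t))$. This function is nonincreasing. Apply Lemma~\ref{lem:obs} with a minimizer $z^*$ at time $t$, so that $\eta^2\le v(t)-v(t+1)$. By Lemma~\ref{lem:eb}, $(X,h,R^*)$ is within $O(\eta^{1/q})$ of $\cZ$. Then \eqref{sandwich} gives $v(t+1)\le v(s)\lesssim\eta^{2/q}$, and Lemma~\ref{lem:rec} gives $v(t)=O(t^{-1/(q-1)})$. For all $\tau\ge t$ we have $\|P(\tau)-\Pi z^*\|\le\sqrt{2v(t)}$. So $P$ converges to a point of $\Pi\cZ$, and $\|P(t)-P_\infty\|\le2\sqrt{2v(t)}$.
\end{IEEEproof}

By \eqref{drift}, a trajectory is slow to leave an equilibrium of a nearby problem. Nearby problems are also used in \cite{kangyang} to explain slow regions of conic solvers. To obtain a lower bound for all large $t$, we show that one trajectory is caught in this way repeatedly.

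\begin{lemma}\label{lem:lower}
Let $q\ge2$ and $\kappa>0$, and let $\cE\ne\{0\}$ be a linear space of triples. Assume the following.
\begin{enumerate}
\item[(S1)] For $z^*\in\cZ$ and all small $e\in\cE$, uniformly in $z^*$, there is an admissible $z(z^*,e)$ with
\[
\|z(z^*,e)-z^*-e\|\le\kappa\|e\|^2,\qquad\|C(z(z^*,e))-C\|\le\kappa\|e\|^q .
\]
\item[(S2)] On bounded sets, $\varepsilon$-solutions satisfy $\dist((X,h,R^*),\cZ+\cE)\lesssim\varepsilon^{2/q}$.
\item[(S3)] An affine map $\pi$ satisfies $\pi(\Pi(z^*+e))=e$ for all $z^*\in\cZ$ and $e\in\cE$.
\end{enumerate}
Then $\|\pi(P(t))\|\gtrsim t^{-1/(2q-2)}$ for all trajectories starting in a nonempty open set. This set depends on $\pi$ only through its Lipschitz constant.
\end{lemma}
\begin{IEEEproof}
Fix $\theta>0$ with $2\theta\,\mathrm{Lip}(\pi)\le1/8$. Call a state $P$ \emph{$\delta$-slow} if $V_z(P)<\theta^2\delta^2$ for some $z=z(z^*,e)$ with $\|e\|=\delta$. For small $\delta>0$, such states form a nonempty open set.

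Suppose that $P(t)$ is $\delta$-slow, with $\delta$ below a sufficiently small fixed threshold. Put $T=\theta^2\delta^{2-2q}/(\kappa_0\kappa^2)\ge4$. By \eqref{drift}, $V_z\le2\theta^2\delta^2$ on $[t,t+T]$, so $\|P-\Pi z\|\le2\theta\delta$ there. Conditions (S1) and (S3) give
\begin{equation}\label{stay}
\|\pi(P(s))-e\|\le\delta/4\qquad(t\le s\le t+T).
\end{equation}
Write $z=(\tilde X,\tilde h,\tilde R)$ and $z^*=(X^*,h^*,R^*)$. Since $\ip{\tilde h_i-h_i^*}{X^*}\le0$, at time $t$ we have
\[
\gap(X_i,h_i^*)\le\gap(X_i,\tilde h_i)+\ip{\tilde h_i-h_i^*}{X_i-X^*}\lesssim\delta^2 .
\]
Hence $V_{z^*}(P(t))\lesssim\delta^2$.

On some unit subinterval of $[t+T/2,t+T]$, the function $V_{z^*}$ therefore decreases by only $O(\delta^2/T)=O(\delta^{2q})$. Lemma~\ref{lem:obs} and (S2) give a time $t'$ in this subinterval, a pair $(X,h)$ with $h_i\in\partial g(X_i(t'))$, and $z'\in\cZ$, $e'\in\cE$ such that
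\[
\|P(t')-\Pi(z'+e')\|+\|(X,h,R^*)-z'-e'\|\lesssim\delta^2 .
\]
By (S3) and \eqref{stay}, $\delta'=\|e'\|$ lies in $[\delta/2,2\delta]$. By (S1) and \eqref{sandwich}, $V_{z(z',e')}(P(t'))\lesssim\delta^4$. So $P(t')$ is $\delta'$-slow.

Now start from a $\delta_0$-slow state at $t_0=0$. By monotonicity of $V_{z^*}$, the whole trajectory stays within $O(\delta_0)$ of $\Pi\cZ$, on which $\pi$ vanishes. At every repetition of the argument, \eqref{stay} therefore gives $\delta'\le\frac83\|\pi(P(t'))\|\lesssim\delta_0$, with a fixed constant. For small $\delta_0$ the threshold is never exceeded.

We obtain times $t_j\to\infty$ and numbers $\delta_j$ with $\delta_{j}\ge\delta_{j-1}/2$ and $t_{j}-t_{j-1}\gtrsim\delta_{j-1}^{2-2q}$. For $j\ge1$ and $t\in[t_j,t_{j+1}]$, inequality \eqref{stay} gives $\|\pi(P(t))\|\ge\frac38\delta_{j-1}\gtrsim t^{-1/(2q-2)}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:general}}\label{sub:proof}

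The examples use repeated squaring, as in \cite{sturm}, in a form that fits inside the kernel of a Sylvester operator. Let $d\ge2$, and let $a_1,\dots,a_d,c_2,\dots,c_d\in\R^\ell$ be orthonormal. Let $b_1,\dots,b_d,f_2,\dots,f_d$ be unit vectors orthogonal to all of these, but not necessarily distinct. With $c_1=f_1=0$, put
\begin{equation}\label{E}
E_j=a_jb_j^T+b_ja_j^T+c_jc_j^T-f_jf_j^T\qquad(1\le j\le d).
\end{equation}

\begin{lemma}\label{lem:chain}
Suppose that $U_1,U_2$ have $\ell$ orthonormal columns, $U_1U_2^T\perp\ker\cA$, and the space \eqref{S} is spanned by $E_1,\dots,E_d$. Then there is $C$ for which \eqref{prob} has a unique minimizer $X^*$, and all trajectories from a nonempty open set satisfy $\|X_i(t)-X^*\|\gtrsim t^{-\gamma_d}$ for every $i$.
\end{lemma}
\begin{IEEEproof}
Let $q=2^d$, and let $J$ be the orthogonal projector onto the span of all $b_j,f_j$. Put
\[
S(y)=J+\sum_{j<d}(a_j-c_{j+1})(a_j-c_{j+1})^T+\sum_{j=1}^dy_jE_j,\qquad X^*=U_1S(0)U_2^T .
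\]
Set $H^*=U_1U_2^T$, solve $\cA^TR^*=-\beta H^*$, and take $C=\cA X^*-R^*$. Since $S(0)\succeq0$, we have $H^*\in\partial g(X^*)$, so $X^*$ is a minimizer.

Let $u_j=a_j+c_{j+1}$ for $j<d$, and $u_d=a_d$. Then
\[
S(y)(u_j,b_j)=y_j,\qquad S(y)(u_j,u_j)=y_{j+1}\ \ (j<d),\qquad S(y)(u_d,u_d)=0 .
\]
If $S(y)\succeq-\varepsilon I$ with $y$ bounded and $\varepsilon\le1$, the Cauchy--Schwarz inequality gives $y_d^2\lesssim\varepsilon$ and $y_j^2\lesssim|y_{j+1}|+\varepsilon$ for $j<d$. Thus $|y_j|\lesssim\varepsilon^{2^{j-1}/q}$. Taking $\varepsilon=0$ proves uniqueness.

Let $\cE$ be spanned by $(U_1E_1U_2^T,0,0)$. For an $\varepsilon$-solution, \eqref{reduce} and the preceding bounds give $|y_j|\lesssim\varepsilon^{2/q}$ for $j\ge2$. Also $\dist(h,\cH)\lesssim\varepsilon^{1/2}\le\varepsilon^{2/q}$, because $q\ge4$. This proves (S2). Condition (S3) holds for each of the $1$-Lipschitz maps $\pi_i(P)=(X_i-X^*,0,0)$.

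For (S1), let $y_1$ be small and define $y_{j+1}=4dy_j^2$ for $1\le j\le d$. Put $\tilde S=S(y)+y_{d+1}a_da_d^T$. For any vector $w$,
\[
\|Jw\|^2-\sum_{j=2}^dy_j(f_j^Tw)^2\ge\tfrac12\|Jw\|^2\ge\frac1{2d}\sum_{j=1}^d(b_j^Tw)^2 .
\]
Moreover, $(a-c)^2+yc^2\ge ya^2/2$ for real $a,c$ and $0\le y\le1$. Therefore
\[
w^T\tilde Sw\ge\frac1{2d}\sum_{j=1}^d\big(b_j^Tw+2dy_j\,a_j^Tw\big)^2\ge0 .
\]
So $z=(U_1\tilde SU_2^T,h^*,R^*)$ is admissible for every $h^*\in\cH$. We have $\tilde S=S(0)+y_1E_1+O(y_1^2)$ and
\[
C(z)-C=y_{d+1}\,\cA(U_1a_da_d^TU_2^T)=O(y_1^q).
\]
This is (S1), and Lemma~\ref{lem:lower} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:general}]
(i) Combine Lemmas~\ref{lem:half} and \ref{lem:upper}.

(ii) Let $d=\lfloor p/2\rfloor$. Name the standard basis of $\R^{2d}$ as $b,a_1,\dots,a_d,c_2,\dots,c_d$, and put $c_1=0$. Define $A_0$ and $-B_0^T$ by the following eigenbases:
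\[
\begin{array}{c|c|c}
\text{eigenvalue}&\text{eigenvectors of }A_0&\text{eigenvectors of }-B_0^T\\\hline
0&b&a_1-c_1,\dots,a_d-c_d\\
1&a_1+c_1,\dots,a_d+c_d&b\\
j\ \ (2\le j\le d)&c_j+b&c_j-b
\end{array}
\]
Both are bases of $\mathbb Z^{2d}$, so $A_0,B_0$ are integer matrices. Put $A=A_0\oplus(-I_{m-2d})$ and $B=B_0\oplus2I_{r-2d}$, which adds no common eigenvalue of $A$ and $-B$. Let $U_1,U_2$ consist of the first $2d$ columns of the identity matrices.

If $Av=\lambda v$ and $-B^Tw=\mu w$, then $\cA(vw^T)=(\lambda-\mu)vw^T$. Hence $\ker\cA$ consists of the zero-padded matrices
\[
\sum_{j=1}^d\big(\mu_j\,b(a_j-c_j)^T+\nu_j(a_j+c_j)b^T\big)+\sum_{j=2}^d\sigma_j(c_j+b)(c_j-b)^T .
\]
All of them have trace zero, so $U_1U_2^T\perp\ker\cA$. Such a matrix is symmetric exactly when $\mu_j=\nu_j$ for all $j$ and $\sigma_j-\mu_j=\nu_j-\sigma_j$ for $j\ge2$. The coefficients with a given index must thus be equal, and the matrix is $\sum_j\mu_jE_j$ with $b_1=\dots=b_d=f_2=\dots=f_d=b$. Lemma~\ref{lem:chain} gives the lower bound, and (i) gives the matching upper bound.
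\end{IEEEproof}

\section{The Cases of Symmetric Coefficients and Disjoint Spectra}\label{sec:special}

In this section the pair $(A,B)$ is fixed, and the worst case is taken over $C$ and the initial state.

\subsection{Symmetric Case}

\begin{theorem}\label{thm:sym}
Under Assumption~\ref{ass}, let $A,B$ be symmetric. Suppose that $A$ and $-B$ have exactly $k\ge6$ common eigenvalues, each simple for both matrices. Let $\gamma=\gamma_{\lfloor(k+2)/4\rfloor}$.
\begin{enumerate}
\item[(i)] For every $C$, every trajectory satisfies $\|P(t)-P_\infty\|=O(t^{-\gamma})$.
\item[(ii)] For some $C$ the minimizer $X^*$ is unique, and all trajectories from a nonempty open set satisfy $\|X_i(t)-X^*\|\asymp t^{-\gamma}$ for every $i$.
\end{enumerate}
\end{theorem}

\subsection{Disjoint Spectra Case}

If $A$ and $-B$ have no common eigenvalue, then $\cA$ is invertible and $F$ is strongly convex. The centralized subgradient flow then converges exponentially. The distributed flow need not, because the agents' subgradients can disagree for a long time.

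\begin{theorem}\label{thm:disjoint}
Under Assumption~\ref{ass}, let $n\ge2$, $mr\ge2$ and $\mathrm{spec}(A)\cap\mathrm{spec}(-B)=\emptyset$.
\begin{enumerate}
\item[(i)] For every $C$, every trajectory satisfies $\|P(t)-P_\infty\|=O(t^{-1/2})$.
\item[(ii)] For some $C$, all trajectories from a nonempty open set satisfy $\|P(t)-P_\infty\|\asymp t^{-1/2}$. Along them, $\max_i\|X_i(t)-X^*\|$ is not $o(t^{-3/2})$, where $X^*$ is the unique minimizer.
\end{enumerate}
\end{theorem}

\subsection{Proofs of Theorems \ref{thm:sym} and \ref{thm:disjoint}}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sym}]
The singularity degree and the hypotheses of Lemma~\ref{lem:chain} are unchanged by orthogonal changes of basis in $\R^m$ and $\R^r$. To examine them, we may take $A,B$ diagonal, with $\ker\cA\cong\R^k$ consisting of the matrices supported on the first $k$ diagonal positions.

(i) The space $U_1\cS U_2^T\subseteq\R^k$ is closed under $X\mapsto XX^TX$, which is coordinatewise cubing. By polarization it is closed under triple products. If $v$ is a nonzero element of minimal support, then $v^3$ is proportional to $v$, so we can scale $v$ to have entries $0,\pm1$. For any element $w$, the product $v^2w$ is a multiple of $v$, and $w-v^2w$ vanishes on the support of $v$. By induction, the space has a basis of $\{0,\pm1\}$-vectors with disjoint supports.

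Call the corresponding basis matrices of $\cS$ \emph{blocks}. They have orthogonal images and total rank at most $k$. Each satisfies $S^3=S$ and $\tr S=0$, so it has even rank. Each $\cS_j$ is spanned by the blocks that annihilate $N_j$, and each step removes at least one block.

Suppose that a step $j<d$ removes only one block, of rank two, say $\varphi=ab^T+ba^T$. Elements of $\cS_j$ annihilate $N_j$ and are orthogonal to $\Gamma_{j+1}$, so $\varphi$ itself satisfies \eqref{link}. Take $w\in N_j$ with $\varphi w\ne0$. Since $\varphi(w,w)=0$, we may assume $a^Tw=0\ne b^Tw$. Then $\varphi(w,N_{j+1})=0$ gives $a\perp N_{j+1}$, and hence $\ip\varphi{\Gamma_{j+1}}=0$, a contradiction. Every step before the last thus removes total rank at least four. So $k\ge4d-2$, and Lemma~\ref{lem:upper} applies.

(ii) Let $d=\lfloor(k+2)/4\rfloor$ and $\ell=4d-2$. Let $G$ be the direct sum of $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $d-1$ copies of
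\[
\begin{bmatrix}0&G_0\\G_0&0\end{bmatrix},\qquad G_0=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}.
\]
This matrix is symmetric and orthogonal and has zero diagonal. Obtain $U_1$ and $U_2$ by appending zero rows to $I_\ell$ and $G$, respectively. Then $U_1U_2^T\perp\ker\cA$, and $\cS$ consists of the symmetric matrices $DG$ with $D$ diagonal. The nonzero pattern of each diagonal block of $G$ is connected, so symmetry holds exactly when $D$ is constant on each block. Hence the blocks of $G$ span $\cS$. The first has eigenvalues $1,-1$, and the others have eigenvalues $1,1,-1,-1$. They therefore have the form \eqref{E} for suitable orthonormal vectors. Apply Lemma~\ref{lem:chain} and (i).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:disjoint}]
(i) Here $\cS=\{0\}$, so Lemma~\ref{lem:upper} applies with $d=1$.

(ii) We take $m\le r$; otherwise transpose $H^*$ and the space $\mathcal T$ below. Let $H^*=[I_m\ \ 0]$ and define $C$ by $\cA^TC=\beta H^*$. Then $X^*=0$ and $R^*=-C$. Since $H^*$ has maximal Frobenius norm in the spectral unit ball, $\cH=\{(H^*,\dots,H^*)\}$. So $\cZ$ is a single triple. Let $\Lambda^*$ be the $\Lambda$-component of its equilibrium. Put
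\[
\mathcal T=\{\tau:\tau H^{*T}+H^*\tau^T=0\},\qquad\cE=\{(0,\tau,0):\tau_i\in\mathcal T\text{ for all }i,\ \bar\tau=0\}.
\]
The assumptions $mr\ge2$ and $n\ge2$ give $\cE\ne\{0\}$. We verify the conditions of Lemma~\ref{lem:lower} with $q=2$.

For $e=(0,\tau,0)\in\cE$, we have $(H^*+\tau_i)(H^*+\tau_i)^T=I+\tau_i\tau_i^T$. So the triple
\[
z=(1+\|e\|^2)^{-1}\big(0,(H^*+\tau_i)_i,R^*\big)
\]
is admissible, with $C(z)=C/(1+\|e\|^2)$. This gives (S1).

An $\varepsilon$-solution has $X=0$, because $\cA$ is invertible. The matrices $2I-h_iH^{*T}-H^*h_i^T$ are positive semidefinite and have mean $O(\varepsilon)$, so each of them is $O(\varepsilon)$. Thus $h_i-H^*=\tau_i+O(\varepsilon)$ with $\tau_i\in\mathcal T$ and $\bar\tau=O(\varepsilon)$. Subtracting $\bar\tau$ gives (S2).

Condition (S3) holds for $\pi(P)=(0,-L(\Lambda-\Lambda^*)/\alpha,0)$. Consequently $\|\Lambda(t)-\Lambda^*\|\gtrsim t^{-1/2}$ from a nonempty open set, which with (i) proves the first claim. If $\bX(t)=o(t^{-3/2})$, then integrating the equation for $\Lambda$ gives
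\[
\Lambda(t)-\Lambda^*=L\bX(t)-\int_t^\infty L\bX(s)\,ds=o(t^{-1/2}),
\]
a contradiction.
\end{IEEEproof}

\section{Discussions}\label{sec:disc}

Table~\ref{tab} compares the three cases. The exponents do not depend on the graph, the edge weights, the partition or $\alpha$, so none of these choices improves the worst case.

\begin{table}[h]
\centering
\caption{Exact worst-case rates $t^{-\gamma}$ for $n\ge2$ and $p\ge2$}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Coefficients & Worst case over & Exponent $\gamma$\\\hline
General & $A,B,C$ & $1/(2^{\lfloor p/2\rfloor+1}-2)$\\\hline
Symmetric, $k\ge6$ common eigenvalues, all simple & $C$ & $1/(2^{\lfloor(k+2)/4\rfloor+1}-2)$\\\hline
No common eigenvalue & $C$ & $1/2$\\\hline
\end{tabular}
\end{table}

\begin{example}
For $m=r=4$, $8$ and $20$, the worst-case time to reach accuracy $\varepsilon$ grows as $\varepsilon^{-6}$, $\varepsilon^{-30}$ and $\varepsilon^{-2046}$, respectively. For the fixed pair $A=-B=\mathrm{diag}(1,\dots,20)$, it grows as $\varepsilon^{-62}$.
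\end{example}

\begin{remark}
Lemma~\ref{lem:half} also has a consequence that involves no algorithm. We have
\[
F(X)-\min F=\tfrac12\|\cA X-C-R^*\|^2+\beta\gap(X,H^*).
\]
Projecting $X$ onto $\{X:\cA X-C=R^*\}$ and applying Lemmas~\ref{lem:cone} and \ref{lem:eb} gives, on bounded sets,
\[
F(X)-\min F\gtrsim\dist(X,\cX)^{2^{\lfloor p/2\rfloor+1}} .
\]
The unstructured bound $d\le p-1$ gives only the power $2^p$. For $p\ge4$ our power cannot be lowered. Indeed, in the example of Theorem~\ref{thm:general}, the curve $U_1\tilde SU_2^T$ from Lemma~\ref{lem:chain} has distance $\asymp|y_1|$ from $X^*$ and objective gap $O(y_1^{2q})$, where $q=2^{\lfloor p/2\rfloor}$.
\end{remark}

\begin{remark}
The trajectory lower bounds concern the flow \eqref{flow} and specially constructed right-hand sides. They do not exclude faster convergence for other data or other algorithms. We have not estimated how the constants depend on the dimensions or the network.
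\end{remark}

\section{Conclusions}\label{sec:concl}

For the nuclear norm penalty and $p\ge2$, the convergence theorem of \cite{dzh} can be strengthened to the rate $O(t^{-1/(2^{\lfloor p/2\rfloor+1}-2)})$. On every connected undirected network with at least two agents, this rate is the best possible. For $p\ge4$ the exponent comes from the invariant subspaces attached to the Sylvester operator, which halve the possible length of facial reduction. When the operator is invertible, disagreement among the agents' subgradients still limits the state to the worst-case rate $t^{-1/2}$.

\end{document}
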